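# A short proof of the Gaussian approximation for high-dimensional U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of X. Chen's Gaussian approximation theorem for non-degenerate U-statistics over the hyperrectangles of $\mathbb R^d$. The proof is a Lindeberg replacement in which the test function is raised slightly at each step. The increase absorbs the Taylor error pointwise, so no interpolation and no recursion on the Kolmogorov distance are needed. The canonical part of the statistic enters only through a second moment. No high-dimensional central limit theorem, anti-concentration inequality or U-statistic inequality is assumed. The same argument also proves Chen's rates for the empirical, reweighted and multiplier bootstraps.

## 1. Introduction

Let $X,X',X_1,\dots,X_n$ be iid random elements of a measurable space $S$, and let $h:S\times S\to\mathbb R^d$ be a symmetric measurable kernel with mean $\theta=\mathbb Eh(X,X')$. Put
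$$
U_n=\frac1{n(n-1)}\sum_{i\ne k}h(X_i,X_k),\qquad T_n=\frac{\sqrt n}{2}(U_n-\theta).
$$
Sample covariance matrices and Kendall's tau matrices are of this form, and for them $d$ may far exceed $n$. We measure the distance between two random vectors by
$$
\rho^{re}(V,V')=\sup_{A}|\mathbb P(V\in A)-\mathbb P(V'\in A)|,
$$
where $A$ ranges over the hyperrectangles $\{x:a_j\le x_j\le b_j,\ 1\le j\le d\}$, with infinite endpoints allowed.

Chen [2, Theorem 2.1] proved that $T_n$ is close to a Gaussian vector in this distance, with an error that depends only logarithmically on $d$. His proof has three substantial ingredients:

- The linear part of $T_n$ is handled by the argument of Chernozhukov, Chetverikov and Kato [6], which combines Slepian–Stein interpolation, truncation and a recursion for the Kolmogorov distance.
- Smoothing errors are controlled by Nazarov's inequality [7, 16].
- The canonical part is bounded by a maximal inequality [2, Theorem 5.1]. Its proof uses randomization, decoupling, the Hanson–Wright inequality and a second Hoeffding decomposition.

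Our contribution is a proof that uses none of these three. Let $F$ be a smooth maximum and $\sigma$ the logistic function, and consider the test functions
$$
\varphi_t=\sigma(F)+t\,\sigma'(F).
$$
The derivatives of $\varphi_t$ are bounded by multiples of $\sigma'(F)=\partial\varphi_t/\partial t$. Increasing $t$ by $1/n$ therefore pays for replacing one summand by a Gaussian vector. After $n$ replacements, it remains to bound the mean of $\sigma'(F)$ under the Gaussian law, which takes one integration by parts. The canonical part needs only a crude variance bound. Apart from Gaussian integration by parts, the tools are Taylor's formula and the inequalities of Hölder and Jensen.

*Relation to the existing literature.* The shortest route to Chen's theorem that we know in the literature combines the central limit theorem for sums [6, Proposition 2.1], Nazarov's inequality, and a moment inequality for canonical U-statistics such as those in [3, 12, 14]. It leaves most of the work inside the cited results. Exchangeable pairs give further approximations for U-statistics [4, 14], including degenerate ones in [14]. For sums, longer arguments give better rates [8], and sharp rates are now known [9, 13]. We do not improve those rates.

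Several of our devices have precedents.

- The smooth maximum and the stability of its derivatives come from [1, 5]. Lindeberg's method is applied to maxima in [1, 8, 10], and logistic smoothing is used in [9, 13].
- The closest precedent for our replacement step is due to He and Cheng [13]; see also the revised version of [9]. They perturb a test function in two directions so that a term of fixed sign absorbs the Taylor error. Their correction is an implicitly defined entropy term along an interpolation path, whereas ours is the explicit term $t\sigma'(F)$.
- Anti-concentration is proved by integration by parts against the smooth maximum in [15, Section 2.1]. Lemma 4.3 is a form of that argument.
- Lemma 4.1(i) is the martingale version of Nemirovski's inequality [11, 17]. Iterating such inequalities is a standard method for Banach-valued U-statistics; see [12].
- Treating exponential tails through a moment of logarithmic order is also standard; see [14, Remark 2].

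To our knowledge, the one-step inequality (4.9) and the resulting proof are new.

*Notations and definitions.* As in [2], $n\ge4$ and $d\ge3$. We set $\ell=\log(nd)$, so that $\ell>2$ and $2d\le e^\ell$. For a vector or matrix, $|x|$ is the largest absolute value of an entry. For a vector, $|x|_r=(\sum_j|x_j|^r)^{1/r}$, and $x\le y$ is meant coordinatewise. For a random vector, $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. The derivative in direction $v$ is $\partial_v$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

For $r=q\vee\ell$ and $V$ in $\mathbb R^d$,
$$
\|V\|_q\le\Big(\sum_j\mathbb E|V_j|^r\Big)^{1/r}\le e\max_j\|V_j\|_r. \tag{1.1}
$$
In particular, $\|V\|_q\lesssim\sqrt{q\vee\ell}$ if the coordinates of $V$ are standard normal.

## 2. Gaussian approximation

Define
$$
g(x)=\mathbb Eh(x,X')-\theta,\qquad f(x,x')=h(x,x')-\theta-g(x)-g(x').
$$
The kernel $f$ is *canonical*: its integral in either argument vanishes. The Hoeffding decomposition is the identity $T_n=L_n+R_n$, where
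$$
L_n=\frac1{\sqrt n}\sum_{i=1}^ng(X_i),\qquad R_n=\frac1{\sqrt n\,(n-1)}\sum_{i<k}f(X_i,X_k).
$$
Let $\Gamma=\operatorname{Cov}g(X)$, which may be singular, and let $Y\sim N(0,\Gamma)$. Inside norms and expectations, $h,f,g$ stand for $h(X,X')$, $f(X,X')$, $g(X)$. For $\underline b>0$ and $B_n\ge1$, the conditions of [2] are:

- **(M.1)** $\mathbb Eg_j^2\ge\underline b$ for all $j$.
- **(M.2)** $\mathbb E|h_j|^3\le B_n$ and $\mathbb Eh_j^4\le B_n^2$ for all $j$.
- **(E.1)** $\mathbb E\exp(|h_j|/B_n)\le2$ for all $j$.
- **(E.2)** $\mathbb E\max_j|h_j|^q\le B_n^q$.

The rates are
$$
\varpi_{1,n}=\Big(\frac{B_n^2\log^7(nd)}n\Big)^{1/6},\qquad
\varpi_{2,n}=\Big(\frac{B_n^2\log^3(nd)}{n^{1-2/q}}\Big)^{1/3}.
$$

**Theorem 2.1 (Main result: Gaussian approximation over hyperrectangles).** *Assume (M.1) and (M.2). There is a constant $C$, depending only on $\underline b$, such that:*

*(i) under (E.1), $\rho^{re}(T_n,Y)\le C\varpi_{1,n}$;*

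*(ii) under (E.2) with $q\ge2$, $\rho^{re}(T_n,Y)\le C(\varpi_{1,n}+\varpi_{2,n})$.*

*Remark 1 (Comparison with the original statement).* Theorem 2.1 contains [2, Theorem 2.1]. That result also assumes $q\ge4$ and $\log d\le\bar bn$, and its constant may depend on $q$ and $\bar b$. Our proof of Theorem 2.1 does not use the fourth moment bound in (M.2).

## 3. Bootstrap approximations

The proposition behind Theorem 2.1 can also be applied conditionally on the data. Let $U_n^*$ be the U-statistic computed from $n$ independent draws from the empirical distribution. Let $e_1,\dots,e_n$ be iid standard normal variables, independent of the data, with average $\bar e$. The bootstrap statistics studied in [2] are
$$
\begin{aligned}
T_n^*&=\frac{\sqrt n}2\big(U_n^*-\mathbb E[U_n^*\mid X_1,\dots,X_n]\big),\\
T_n^\diamond&=\frac1{2\sqrt n\,(n-1)}\sum_{i\ne k}\{(1+e_i)(1+e_k)-1\}h(X_i,X_k),\\
T_n^\flat&=T_n^\diamond-\sqrt n\,\bar e\,U_n,\\
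T_n^\sharp&=\frac1{\sqrt n}\sum_ie_i\Big\{\frac1{n-1}\sum_{k\ne i}h(X_i,X_k)-U_n\Big\}.
\end{aligned}
$$
For any one of them, say $T_n^\natural$, let $\rho^B$ be the hyperrectangle distance between the law of $T_n$ and the conditional law of $T_n^\natural$ given the data.

**Theorem 3.1 (Rates of convergence of the bootstraps).** *Assume (M.1) and (M.2), and let $\gamma\in(0,e^{-1})$ satisfy $\log(1/\gamma)\le K\ell$. Let $T_n^\natural$ be $T_n^*$, $T_n^\flat$ or $T_n^\sharp$, or, if $\theta=0$, $T_n^\diamond$. With probability at least $1-\gamma$:*

*(i) under (E.1), $\rho^B\le C(\underline b,K)\,\varpi_{1,n}$;*

*(ii) under (E.2) with $q\ge2$, $\rho^B\le C(\underline b,K,q)\,(\varpi_{1,n}+\gamma^{-2/(3q)}\varpi_{2,n})$.*

*For $T_n^*$, the condition (E.1) or (E.2) is also imposed on $h(X,X)$.*

This recovers Theorems 3.1 and 3.3–3.5 of [2].

## 4. Proof of the main results

Sections 4.1 and 4.2 contain the whole proof of Theorem 2.1. Section 4.3 is needed only for the bootstraps.

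### 4.1. A second moment inequality for canonical U-statistics

**Lemma 4.1.** *(i) Square integrable martingale differences $\Delta_k$ in $\mathbb R^d$ satisfy*
$$
\Big\|\sum_k\Delta_k\Big\|_2^2\le e^2\ell\sum_k\|\Delta_k\|_2^2 .
$$
*(ii) If $Z_1,\dots,Z_n$ are iid and the $f_{ik}$ are square integrable canonical kernels with values in $\mathbb R^d$, then*
$$
\Big\|\sum_{i<k}f_{ik}(Z_i,Z_k)\Big\|_2^2\le e^4\ell^2\sum_{i<k}\|f_{ik}(Z_i,Z_k)\|_2^2 .
$$

*Proof.* The function $N(x)=|x|_\ell^2$ is continuously differentiable. For $x\neq0$,
$$
\partial_v^2N(x)=2(\ell-1)|x|_\ell^{2-\ell}\sum_j|x_j|^{\ell-2}v_j^2-2(\ell-2)|x|_\ell^{2-2\ell}\Big(\sum_j|x_j|^{\ell-2}x_jv_j\Big)^2 ,
$$
which is at most $2\ell N(v)$ by Hölder's inequality. Hence $N(x+v)\le N(x)+\partial_vN(x)+\ell N(v)$. Take $x=\sum_{i<k}\Delta_i$ and $v=\Delta_k$. The linear term has mean zero, so $\mathbb EN(\sum_k\Delta_k)\le\ell\sum_k\mathbb EN(\Delta_k)$. Since $|x|\le|x|_\ell\le e|x|$, this proves (i).

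For (ii), apply (i) to the martingale differences $\Delta_k=\sum_{i<k}f_{ik}(Z_i,Z_k)$. Given $Z_k$, the terms of $\Delta_k$ are independent and centered, so (i) applies once more. ∎

Jensen's inequality gives $\|g\|_q\le2\|h\|_q$ and $\|f\|_q\le4\|h\|_q$ for $q\geq1$. Therefore
$$
\|R_n\|_2^2\lesssim\ell^2\|h\|_2^2/n. \tag{4.1}
$$

### 4.2. Proof of the result in Section 2

Fix a dimension $m\le e^\ell$ and a point $y\in\mathbb R^m$. For $x\in\mathbb R^m$ define
$$
F(x)=\frac1\ell\log\sum_{j=1}^me^{\ell(x_j-y_j)},\qquad \pi(x)=\nabla F(x).
$$
With $\sigma(s)=(1+e^{-s})^{-1}$, put
$$
w(x)=\sigma'(F(x)),\qquad \varphi_t(x)=\sigma(F(x))+t\,w(x)\qquad(|t|\le10).
$$
Then $\pi$ is a probability vector with $\pi_j\propto e^{\ell(x_j-y_j)}$, and
$$
0\le F(x)-\max_j(x_j-y_j)\le1,\qquad \nabla^2F=\ell(\operatorname{diag}\pi-\pi\pi^\top). \tag{4.2}
$$
Since $\sigma'=\sigma(1-\sigma)$, every derivative of $\sigma$ is $\sigma'$ times a polynomial in $\sigma$, and $|\sigma''|\le\sigma'$. Also $|F(x+v)-F(x)|\le|v|$. Consequently
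$$
e^{-|v|}w(x)\le w(x+v)\le e^{|v|}w(x),\qquad \pi_j(x+v)\le e^{2\ell|v|}\pi_j(x). \tag{4.3}
$$

**Lemma 4.2 (The test functions).** *For all $x,v\in\mathbb R^m$, $|t|\le10$ and $q\ge2$,*
$$
\big|\mathbf 1\{x+v\not\le y\}-\varphi_0(x)\big|\le9w(x)+|v|^2, \tag{4.4}
$$
$$
\big|\varphi_t(x+v)-\varphi_t(x)-\partial_v\varphi_t(x)-\tfrac12\partial_v^2\varphi_t(x)\big|\lesssim\ell^2w(x)\sum_j\pi_j(x)|v_j|^3+(\ell|v|)^q. \tag{4.5}
$$
*Moreover, $\sum_{j,k}|\partial_j\partial_k\varphi_t|\lesssim\ell w$.*

*Proof.* In (4.4) we may assume $|v|\le1$. Write $s=\varphi_0(x)$, so that $w(x)=s(1-s)$. If $x+v\not\le y$, then $F(x)\ge-1$, so $s\ge1/9$ and $1-s\le9w(x)$. If $x+v\le y$, then $F(x)\le2$, so $1-s\ge1/9$ and $s\le9w(x)$. This proves (4.4).

Next, $\varphi_t=\psi\circ F$ with $\psi=\sigma+t\sigma'$, and $|\psi'|+|\psi''|+|\psi'''|\lesssim\sigma'$. Together with (4.2), this gives the last assertion of the lemma. With $\bar v=\sum_j\pi_jv_j$, we have $\partial_v\pi_j=\ell\pi_j(v_j-\bar v)$, whence
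$$
\partial_vF=\bar v,\qquad\partial_v^2F=\ell\sum_j\pi_j(v_j-\bar v)^2,\qquad\partial_v^3F=\ell^2\sum_j\pi_j(v_j-\bar v)^3 .
$$
The chain rule and Jensen's inequality for $\pi$ now give
$$
|\partial_v^k\varphi_t|\lesssim\ell^{k-1}w\sum_j\pi_j|v_j|^k,\qquad k=2,3.
$$
If $\ell|v|\le1$, then (4.5) follows from Taylor's formula, the case $k=3$ and (4.3). If $\ell|v|>1$, the left side of (4.5) is at most $\sup|\partial_v^2\varphi_t|\lesssim\ell|v|^2\le(\ell|v|)^q$. ∎

**Lemma 4.3 (Gaussian mean of the weight).** *If $Y\sim N(0,\Gamma)$ in $\mathbb R^m$ and $\Gamma$ has unit diagonal, then $\mathbb Ew(Y/\delta)\le\delta\,\mathbb E|Y|$ for all $\delta>0$.*

*Proof.* Evaluate $\varphi_0,w,\pi$ at $Y/\delta$. The identity $\mathbb E[Y_jG(Y)]=\sum_k\Gamma_{jk}\mathbb E\partial_kG(Y)$ and (4.2) give
$$
\delta\,\mathbb E[\varphi_0\,\pi^\top Y]=\mathbb E\big[w\,\pi^\top\Gamma\pi+\ell\varphi_0\,(1-\pi^\top\Gamma\pi)\big].
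$$
The left side is at most $\delta\,\mathbb E|Y|$. The right side is at least $\mathbb Ew$, because $\pi^\top\Gamma\pi\le1$ and $\ell\varphi_0\ge w$. ∎

The next proposition is the core of the proof. Theorem 2.1 uses only the case $\Sigma=\Gamma$.

**Proposition 4.4 (Gaussian approximation of a perturbed sum).** *Let $\xi,\xi_1,\dots,\xi_n$ be iid centered vectors in $\mathbb R^d$ with covariance $\Sigma$. Let $L$ have the law of $n^{-1/2}\sum_i\xi_i$, and let $R$ be any random vector on the same probability space as $L$. Let $Y\sim N(0,\Gamma)$, where $\Gamma$ has unit diagonal. For $q\ge2$ and $D=1\vee\max_j\mathbb E|\xi_j|^3$, define $\varepsilon>0$ by*
$$
\varepsilon^3=\frac{D\ell^{7/2}}{\sqrt n}+\frac{\ell^3\|\xi\|_q^2}{n^{1-2/q}}+\ell\|R\|_2^2+\ell^2|\Sigma-\Gamma|. \tag{4.6}
$$
*Then $\rho^{re}(L+R,Y)\lesssim\varepsilon$.*

*Proof.* Assume $\varepsilon\le1$, as otherwise there is nothing to prove. Replace each vector $x$ by $(x,-x)\in\mathbb R^m$, where $m=2d$, keeping $\ell$ fixed. This leaves (4.6) unchanged and turns bounded hyperrectangles into lower orthants. Unbounded hyperrectangles are increasing unions of bounded ones. It thus suffices to compare $\mathbb P(L+R\not\le\delta y)$ with $\mathbb P(Y\not\le\delta y)$ for an arbitrary $y\in\mathbb R^m$. Here we set
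$$
\delta=\frac{\lambda\varepsilon}{\sqrt\ell},\qquad\zeta=\frac{\xi}{\delta\sqrt n},\qquad\zeta'=\frac{Y}{\delta\sqrt n},
$$
where $\lambda\ge1$ is a large absolute constant.

**One replacement.** By (4.6),
$$
n\ell^2\max_j\big(\mathbb E|\zeta_j|^3+\mathbb E|\zeta_j'|^3\big)+n\ell\,|\operatorname{Cov}\zeta-\operatorname{Cov}\zeta'|\le\frac4{\lambda^2}. \tag{4.7}
$$
Using also $\|Y\|_6\lesssim\sqrt\ell$ and $\varepsilon^6\ge\ell^7/n$, we get
$$
n\,\mathbb E(\ell|\zeta|)^q\le\varepsilon^{q/2},\qquad
n\,\mathbb E(\ell|\zeta'|)^6\lesssim\frac{\ell^{12}}{\lambda^6\varepsilon^6n^2}\le\frac{\varepsilon^6}{\lambda^6}. \tag{4.8}
$$
For large $\lambda$, both left sides in (4.8) are at most $\varepsilon$. In particular $\mathbb E|\zeta|\le1$ and $\mathbb E|\zeta'|\le1$.

Fix $x\in\mathbb R^m$. Apply (4.5) to $v=\zeta$ with exponent $q$ and to $v=\zeta'$ with exponent $6$, and take expectations. The linear terms vanish. By the last assertion of Lemma 4.2, the quadratic terms differ by at most a constant times $\ell w(x)|\operatorname{Cov}\zeta-\operatorname{Cov}\zeta'|$. So (4.7) and (4.8) give
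$$
\big|\mathbb E\varphi_t(x+\zeta)-\mathbb E\varphi_t(x+\zeta')\big|\le\frac{K_0}n\Big(\frac{w(x)}{\lambda^2}+\varepsilon\Big),
$$
where the absolute constant $K_0$ does not depend on $\lambda$. Fix $\lambda$ so that also $\lambda^2\ge eK_0$. By (4.3) and Jensen's inequality, $w(x)/e\le\mathbb Ew(x+\zeta')$. Since $\varphi_t+w/n=\varphi_{t+1/n}$, we obtain
$$
\mathbb E\varphi_t(x+\zeta)\le\mathbb E\varphi_{t+1/n}(x+\zeta')+\frac{K_0\varepsilon}n \tag{4.9}
$$
for all $x$ and $-10\le t\le10-1/n$. The same holds with $\zeta$ and $\zeta'$ interchanged.

**All replacements.** In law, $L/\delta$ and $Y/\delta$ are sums of $n$ independent copies of $\zeta$ and of $\zeta'$, respectively. Replace the summands one at a time, applying (4.9) conditionally on the sum $x$ of the other $n-1$. Each replacement increases $t$ by $1/n$, so
$$
\mathbb E\varphi_9(L/\delta)\le\mathbb E\varphi_{10}(Y/\delta)+K_0\varepsilon,\qquad
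\mathbb E\varphi_{-10}(Y/\delta)\le\mathbb E\varphi_{-9}(L/\delta)+K_0\varepsilon .
$$
Since $\|R/\delta\|_2^2\le\varepsilon$, inequality (4.4) with $x=L/\delta$ and $v=R/\delta$ gives
$$
\mathbb E\varphi_{-9}(L/\delta)-\varepsilon\le\mathbb P(L+R\not\le\delta y)\le\mathbb E\varphi_9(L/\delta)+\varepsilon .
$$
With $x=Y/\delta$ and $v=0$, it shows that $\mathbb E\varphi_{\pm10}(Y/\delta)$ is within $19\,\mathbb Ew(Y/\delta)$ of $\mathbb P(Y\not\le\delta y)$. Hence
$$
|\mathbb P(L+R\not\le\delta y)-\mathbb P(Y\not\le\delta y)|\le19\,\mathbb Ew(Y/\delta)+(K_0+1)\varepsilon .
$$
Finally, Lemma 4.3 gives $\mathbb Ew(Y/\delta)\lesssim\delta\sqrt\ell=\lambda\varepsilon$. ∎

*Proof of Theorem 2.1.* Divide $h_j$ by $\Gamma_{jj}^{1/2}$ for each $j$. This preserves $\rho^{re}(T_n,Y)$, gives $\Gamma$ unit diagonal, and multiplies $|h_j|$ by at most $\underline b^{-1/2}$. Apply Proposition 4.4 with $\xi=g(X)$, $L=L_n$ and $R=R_n$. Here $\Sigma=\Gamma$, $\|\xi\|_q\le2\|h\|_q$, and $D\le C(\underline b)B_n$ by (M.2) and Jensen's inequality. With (4.1), we obtain for every $q\ge2$
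$$
\rho^{re}(T_n,Y)\le C(\underline b)\Big\{\varpi_{1,n}+\Big(\frac{\ell^3\|h\|_q^2}{n^{1-2/q}}\Big)^{1/3}\Big\}. \tag{4.10}
$$
After a change of $C(\underline b)$, the norm in (4.10) may be taken to be that of the original kernel.

**Case (E.1).** Take $q=\ell$, so that $n^{2/q}\le e^2$. Since $s^\ell\le\ell^\ell e^s$ for $s\ge0$, (1.1) gives $\|h\|_\ell\lesssim\ell B_n$. The second term in the braces is then $\lesssim(B_n^2\ell^5/n)^{1/3}\le\varpi_{1,n}^2$. This proves (i), because we may assume $\varpi_{1,n}\le1$.

**Case (E.2).** Now $\|h\|_q\le B_n$, and (4.10) gives (ii). ∎

*Remark 2 (Why a crude bound on the remainder suffices).* In [2] the remainder is charged through the first derivative of the test function, at a cost of order $\mathbb E|R_n|/\delta$. The estimate $\|R_n/\delta\|_2^2\le\varepsilon$ would bound that cost only by $\sqrt\varepsilon$. In (4.4) the cost is quadratic, so (4.1) can replace the refined maximal inequality of [2].

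### 4.3. Proof of the result in Section 3

We use two more classical facts. First, iid centered vectors $V_i$ in $\mathbb R^d$ satisfy, for $q\ge2$,
$$
\Big\|\sum_{i=1}^kV_i\Big\|_q\lesssim\sqrt{k(q\vee\ell)}\,\|V_1\|_q. \tag{4.11}
$$
To see this, symmetrize with random signs. Given the $V_i$, (1.1) and Khintchine's inequality bound the conditional norm by a constant times $\{(q\vee\ell)\sum_i|V_i|^2\}^{1/2}$. Minkowski's inequality in $L^{q/2}$ then gives (4.11).

Second, Bernstein's inequality states that real iid variables with $|Z_i|\le M$ satisfy
$$
\Big|\frac1n\sum_iZ_i-\mathbb EZ_1\Big|\lesssim\sqrt{\frac{s\,\mathbb EZ_1^2}n}+\frac{Ms}n
$$
with probability at least $1-2e^{-s}$, for every $s>0$.

*Proof of Theorem 3.1.* Constants $C$ depend only on the parameters allowed in the statement. Rescale so that $\Gamma$ has unit diagonal, and take $q=\ell$ under (E.1). Let $H=\|h\|_q$, or $H=\|h\|_q\vee\|h(X,X)\|_q$ in the case of $T_n^*$. Put
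$$
u=(n/\gamma)^{1/q}H,\qquad\eta=\frac{B_n\ell^{7/2}}{\sqrt n}+\frac{u^2\ell^3}n .
$$
Under (E.1) we have $u\le C\ell B_n$, and under (E.2) we have $u\le C(n/\gamma)^{1/q}B_n$. Both assertions thus follow from $\rho^B\le C\eta^{1/3}$, and we may assume $\eta\le1$. By (4.10), $\rho^{re}(T_n,Y)\le C\eta^{1/3}$. It remains to write $T_n^\natural=L+R$ so that, conditionally on the data, the right side of (4.6) is at most $C\eta$.

**A good event.** Write $g_i=g(X_i)$, $h_{ik}=h(X_i,X_k)$, $f_{ik}=f(X_i,X_k)$ and $\hat f_i=(n-1)^{-1}\sum_{k\ne i}f_{ik}$. Let $\bar g$ and $\bar f$ be the averages of the $g_i$ and of the $\hat f_i$. By (4.11), applied given $X_i$ in the case of $\hat f_i$, both $\|\bar g\|_q$ and $\|\hat f_i\|_q$ are at most $CH\sqrt{\ell/n}$. Also, $n^{-2}\sum_{i\ne k}|h_{ik}|^2$ has $L^{q/2}$ norm at most $H^2$. Markov's inequality and a union bound show that, with probability at least $1-\gamma/2$,
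$$
\max_i|g_i|\le8u,\qquad|\bar g|+\max_i|\hat f_i|\le Cu\sqrt{\ell/n},\qquad\frac1{n^2}\sum_{i\ne k}|h_{ik}|^2\le Cu^2, \tag{4.12}
$$
and, in the case of $T_n^*$, also $\max_i|h_{ii}|\le Cu$.

On this event $g_i=\tilde g(X_i)$ for all $i$, where $\tilde g=g\mathbf 1\{|g|\le8u\}$. We have
$$
|\mathbb E\tilde g\tilde g^\top-\Gamma|\le(2H)^q(8u)^{2-q}\le4u^2/n .
$$
By (M.2), $\mathbb E(\tilde g_j\tilde g_k)^2\le CB_n^2$, $\mathbb E|\tilde g_j|^3\le CB_n$ and $\mathbb E\tilde g_j^6\le CB_nu^3$. Apply Bernstein's inequality with $s=C\ell$ to each of the $d^2+d$ variables $\tilde g_j\tilde g_k$ and $|\tilde g_j|^3$. Outside a further event of probability at most $\gamma/2$,
$$
\Big|\frac1n\sum_ig_ig_i^\top-\Gamma\Big|\le C\Big(B_n\sqrt{\frac\ell n}+\frac{u^2\ell}n\Big),\qquad
\max_j\frac1n\sum_i|g_j(X_i)|^3\le C\Big(B_n+\frac{u^3\ell}n\Big). \tag{4.13}
$$
Fix data for which all these bounds hold. From now on, laws and norms are conditional on the data.

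**The linear term.** Let $\Sigma=n^{-1}\sum_ig_ig_i^\top-\bar g\bar g^\top$. By (4.12) and (4.13), $\ell^2|\Sigma-\Gamma|\le C\eta$. We use Proposition 4.4 with exponent $\ell$.

For $T_n^*$, let $I_1,\dots,I_n$ be the resampled indices, and take $\xi_i=g_{I_i}-\bar g$ and $L=n^{-1/2}\sum_i\xi_i$. Then $D\le C(B_n+u^3\ell/n)$ and $\|\xi\|_\ell\le16u$.

For the other statistics, take $L=n^{-1/2}\sum_ie_i(g_i-\bar g)$ and $\xi\sim N(0,\Sigma)$. Then $D\le C$ and $\|\xi\|_\ell\le C\sqrt\ell$.

In both cases the first two terms of (4.6) are at most $C(\eta+\eta^{3/2})\le C\eta$.

**The remainder.** It suffices to show $\|T_n^\natural-L\|_2\le Cu\ell/\sqrt n$. Expanding the definitions and using $h_{ik}=\theta+g_i+g_k+f_{ik}$ gives
$$
T_n^\sharp-L=\frac1{\sqrt n}\sum_ie_i\Big(\hat f_i-\bar f-\frac{g_i-\bar g}{n-1}\Big),\qquad
T_n^\flat-T_n^\sharp=\frac1{\sqrt n\,(n-1)}\sum_{i<k}e_ie_kh_{ik}.
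$$
These satisfy the required bound by (4.12) and parts (i) and (ii) of Lemma 4.1, respectively. When $\theta=0$, so does $T_n^\diamond-T_n^\flat=\sqrt n\,\bar e\,(2\bar g+\bar f)$.

For $T_n^*$, put $b_i=n^{-1}\sum_{k=1}^nf_{ik}$, with average $\bar b$. Then $|b_i|\le|\hat f_i|+|f_{ii}|/n\le Cu\sqrt{\ell/n}$. The Hoeffding decomposition under the empirical distribution reads
$$
T_n^*-L=\frac1{\sqrt n}\sum_i(b_{I_i}-\bar b)+R_n^*,
$$
where $R_n^*$ is the canonical part. Lemma 4.1(i) gives the required bound for the first term. For the second, (4.1) applied to the empirical distribution gives
$$
\|R_n^*\|_2^2\lesssim\frac{\ell^2}{n^3}\sum_{i,k}|h_{ik}|^2\le\frac{Cu^2\ell^2}n .
$$
This completes the proof. ∎
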